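# WHEN DOES FEATURE FOCUS STOP? UNDECIDABILITY OF CONVERGENCE IN LAZY INDEX LEARNING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Feature Focus algorithm (FF) of Madani and Connor learns an index by counting, for each feature, the categories of the instances that it ranks poorly. We ask whether one can tell from a training set if FF will ever stop updating. We answer this for Boolean features and exact arithmetic, for every number of categories, every rational margin threshold, and every rational edge-dropping threshold up to 1/5. With two categories and both thresholds zero, FF stops exactly on linearly separable data. In every other setting, FF can simulate any counter machine on separable data, and stopping is undecidable. With margin threshold zero, this holds even when the label is one of the features. The result extends to random presentation order if the training set may contain repeated instances. We also prove undecidability for three-category multinomial Naive Bayes, with add-one smoothing, trained on its errors and ties.

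## 1. Introduction

A simple way to improve a classifier built from counts is to count only the instances that it gets wrong. Madani and Connor [MC07] use this idea to learn indices over many thousands of categories. In their FF algorithm, each feature votes with the category proportions that it has observed, and it observes an instance only when that instance's margin is too small. They argue that FF converges when the categories are noise-free disjunctions, and they ask for broader sufficient conditions.

We ask whether there is any effective test for convergence. For the perceptron there is one: it stops if and only if the data are linearly separable, which linear programming decides. FF also maintains a linear classifier, and its counts grow by one at a time. One might expect a similar criterion, perhaps with a stronger notion of separability.

FF has three ingredients beyond binary mistake-driven counting: many categories, a margin threshold, and the dropping of weak edges. We show that separability is the criterion when all three are absent, and that *any one of them* makes convergence undecidable (Theorem 2.1). Our results concern Boolean features, exact arithmetic, and dropping thresholds of at most 1/5, which includes the default value 0.01.

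The hard training sets can be very easy learning problems. With margin threshold zero, each category has a feature that identifies it, and the perceptron makes a bounded number of updates on all of them. Even among those on which FF stops, its number of updates has no computable bound.

Section 2 defines the problem and states the main theorems, and Section 3 gives the simulation. Section 4 treats random order, update bounds, and the complexity of a single pass. Related work is in Section 5 and conclusions are in Section 6. The appendices cover the decidable case and Naive Bayes.

## 2. The Convergence Problem

### 2.1. Indices and Updates

An instance is a set $x$ of active features together with a label $y\in\{1,\dots,k\}$. Each feature $f$ keeps a total $n_f$ and a count $n_{f,c}$ for each category $c$, all initially zero. Its edge weights are $w_{f,c}=n_{f,c}/n_f$, or zero if $n_f=0$. The scores and the margin of an instance are
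$$s_c=\sum_{f\in x}w_{f,c},\qquad \delta=s_y-\max_{c\ne y}s_c .$$

FF has a margin threshold $\delta_m$ and a dropping threshold $w_{min}$. We call an instance *violated* if $\delta\le\delta_m$. When a violated instance is presented, FF makes an *update*, in which every active feature $f$ does the following:

1. It adds one to $n_{f,y}$ and to $n_f$.
2. It resets $n_{f,c}$ to zero for every $c$ with $w_{f,c}<w_{min}$. The total $n_f$ is not reduced, so weight "leaks."

This is the algorithm of [MC07, Figures 3 and 7] on Boolean features, without the optional down-weighting of rare features. We assume that the retrieval cap $d_{max}$ is at least 3, so that it never takes effect below.

### 2.2. Schedules and Separability

A *sample* is a finite list of instances, possibly with repetitions. A *schedule* is an infinite sequence of its instances in which each occurs infinitely often. The *cyclic* schedule makes repeated passes through the list. FF *converges* if it makes finitely many updates.

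A sample is *separable* if some weights give every instance a positive margin. It has *label features* if each category has a feature that is active in exactly the instances of that category. Such a sample is separated by an index with one edge per category.

### 2.3. Computational Complexity

Fix $k\ge2$, a rational $\delta_m\ge0$, and a rational $w_{min}\in[0,1/5]$. Call the setting *exceptional* if $k=2$ and $\delta_m=w_{min}=0$.

**Theorem 2.1.**

*(a) In the exceptional setting, FF converges under any given schedule if and only if the sample is separable. Convergence is therefore decidable in polynomial time.*

*(b) In every other setting, convergence under the cyclic schedule is undecidable. This holds for separable samples with a bounded number of active features per instance. If $\delta_m=0$, the samples may also be required to have label features.*

Part (a) is proved in Appendix A. Part (b) comes from a simulation.

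A *counter machine* has finitely many states, an initial state $q_0$, finitely many nonnegative integer counters, and transitions $1,\dots,J$. Transition $j$ has a source state, a target state, and a *guard* $g_j$. The guard is one of $0$, $-C$ or $C-1$, where $C$ is the current value of a specified counter. The transition is *enabled* when the machine is at its source and $g_j\ge0$. Taking it changes at most one counter, by a specified $\pm1$. At most one transition is enabled at a time, and the machine halts when none is.

By Minsky's theorem [Min67], there is a fixed counter machine for which halting, as a function of the initial counter values, is undecidable.

**Theorem 2.2.** *In every non-exceptional setting there is an integer $L$ with the following property. For each counter machine there are a finite set $W$ of instances and a constant $\ell$ such that, from any initial counter values, one can compute a list $Z$ of further instances satisfying:*

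1. *The sample $Z\cup W$ is separable, has at most $\ell$ active features per instance, and has label features if $\delta_m=0$.*
2. *Consider any schedule in which the members of $Z$ first occur in their listed order, and do so before any member of $W$ occurs. Then FF makes exactly $|Z|+L\tau$ updates, where $\tau\le\infty$ is the number of transitions that the machine takes.*

Listing $Z$ and then $W$, for Minsky's machine, gives Theorem 2.1(b).

## 3. Simulating a Counter Machine

Each transition will be represented by $L$ instances that are updated one after another. The counters will be stored in denominators. A feature that has seen each category $a$ times, and category 1 once more, favors category 1 by $1/(ka+1)$. Two such features with opposite preferences compare two unbounded integers. The difficulty is to make all other votes cancel exactly when the comparison is made, although the sample is separable.

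Unused categories have score zero and do not affect margins. It therefore suffices to treat three cases:

- **Margin:** $k=2$ and $\delta_m>0$.
- **Leak:** $k=2$, $\delta_m=0$ and $w_{min}>0$.
- **Three categories:** $k=3$ and $\delta_m=0$.

When $\delta_m=0$, every instance contains the label feature of its category. Once seen, that feature adds exactly 1 to the true score. We include this contribution in all scores in Sections 3.1–3.3.

### 3.1. Holding Instances at the Threshold

Consider $L=km$ instances, called *steps* and numbered $1,\dots,L$, with $m\ge3$ steps per category. For $k=2$ their labels $y_i$ are $1,2,\dots,1,2$. For $k=3$ we take $m=4$ and the labels
$$1,3,2,\;3,1,2,\;1,3,2,\;3,1,2 .$$
The *rival* $r_i$ of step $i$ is the label of its cyclic predecessor. Thus $y_1=1$ and $r_1=y_L=2$. For $k=3$, each ordered pair of distinct categories occurs twice as $(y_i,r_i)$.

The *gap* of step $i$ is
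$$\Delta_i=s_{y_i}-s_{r_i}-\delta_m .$$
A *transversal* is a set of steps with one step of each label. The first three runs of $k$ consecutive steps are transversals, which we call the *blocks* $B_1,B_2,B_3$.

We describe a feature $f$ by the set of steps in which it is active. *Copies* of $f$ are distinct features with the same set. Let $v_{f,c}$ be the number of steps in $f$ with label $c$. Each feature has designated *kept* edges, which are all $k$ edges unless we say otherwise. The *nominal weight* of a kept edge is $v_{f,c}/|f|$, and that of any other edge is zero.

**Lemma 3.1.** *In each of the three cases there are an $m$ and a family of features such that:*

1. *Every kept edge has nominal weight at least $1/4$.*
2. *Under the nominal weights, every gap is zero. If $k=3$, the remaining category trails the true one by 4.*
3. *The vectors $v_f$ span $\mathbb Q^k$.*

*Proof.* **Margin.** Write $\delta_m=a/b$ with positive integers $a,b$, and let $m=2b+1$. For each step $\rho$, take $a$ copies of the set of all steps except $\rho$ and $\rho+2$ (modulo $L$). Such a feature has $m-2$ steps of label $y_\rho$ and $m$ steps of the other label, which it favors by $1/(2b)$. Each step lies in $am$ features favoring its label and $a(m-2)$ favoring its rival. Its label therefore leads by $a/b$. The smallest weight is $(m-2)/(2m-2)\ge1/4$.

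**Leak.** Let $m=3$. For each step $\rho$, take two copies of the set consisting of $\rho$ and the three steps of the other label. Keep only the edge to $y_\rho$, whose nominal weight is $1/4$. Then $s_{y_i}=1+2/4$ and $s_{r_i}=6/4$.

**Three categories.** For each step $\rho$, take seven copies of the set consisting of the three other steps with label $y_\rho$ and the four steps with rival $y_\rho$. Together these copies give 3 to $y_\rho$ and 2 to each other category. Step $i$ lies in three of the sets with $y_\rho=y_i$, in four with $y_\rho=r_i$, and in no others. Its label scores $9+8+1=18$, its rival scores $6+12=18$, and the remaining category scores 14.

The vectors $v_f$ are the permutations of $(m,m-2)$, of $(1,3)$, and of $(3,2,2)$, respectively. In each case they span $\mathbb Q^k$. □

### 3.2. The Case of a Single Transition

We next make the steps take turns. Give each feature an integer *offset* vector $o_f$ whose entries sum to zero. Let $\pi_{f,c}(p)$ count the steps of $f$ among $1,\dots,p$ that have label $c$. For $0\le p<L$, put
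$$N_f(u,p)=u\,v_f+o_f+\pi_f(p).$$
The features are in *position* $(u,p)$ if each $n_f$ is the sum of the entries of $N_f(u,p)$, and $n_{f,c}$ is the corresponding entry for kept edges and zero for other edges. We identify $(u,L)$ with $(u+1,0)$. The steps, features and offsets together form a *track*.

**Lemma 3.2.** *For every integer $H\ge1$ there are a track and an integer $T_0$ such that, in every position $(u,p)$ with $u\ge T_0$:*

*(a) All entries of $N_f(u,p)$ are positive, and they exceed $1/w_{min}$ if $w_{min}>0$. Kept edges have weight at least $1/5$. An update on step $p+1$ leads to position $(u,p+1)$.*

*(b) If $p=0$, then $\Delta_1=0$. If $p\ge1$, then $\Delta_{p+1}\le-H/u$. For all $i\ne p+1$, we have $\Delta_i\ge H/u$.*

*(c) If $k=3$, then on every step the remaining category trails the true one by at least 2.*

*Proof.* The *base features* are those of Lemma 3.1 together with one copy of each transversal. The *sequencing features* are $A$ further copies of each transversal, with zero offsets. We choose $A$ below. Transversals have uniform nominal weights, so the nominal gaps are still zero.

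*Expansion.* Write $\pi=\pi_f(p)$, and let $|\pi|$ be the sum of its entries. On a kept edge,
$$w_{f,c}=\frac{v_{f,c}}{|f|}+\frac{o_{f,c}+\pi_c-|\pi|\,v_{f,c}/|f|}{u|f|+|\pi|}.$$
If the offsets are $O(A)$, summing over features gives
$$\Delta_i=\frac{\theta_i+A\,M_i(p)+e_i(p)}{u}+O(A/u^2). \tag{1}$$
Here $\theta_i$ is a linear function of the offsets and does not depend on $p$. The term $e_i(p)$ collects the remaining contributions of the base features, and $|e_i(p)|\le E$ for a constant $E$ independent of $A$ and of the offsets. The sequencing features contribute through
$$M_i(p)=\frac{m^{k-2}}{k}\Big(m\,[i\le p]-\#\{l\le p: y_l=r_i\}\Big),$$
where $[\cdot]$ is the Iverson bracket. When $p=0$, we have exactly $\Delta_i=\theta_i/u$.

*Sequencing.* We claim that
$$M_i(p)\ge M_i(i-1)+\tfrac12\qquad\text{for all }p\ne i-1. \tag{2}$$
If $p<i-1$, then step $i-1$, which has label $r_i$, is counted at $i-1$ but not at $p$. If $p\ge i$, the interval $[i,p]$ omits the cyclic predecessor of $i$, so it contains at most $m-1$ steps with label $r_i$. In both cases the expression in parentheses is larger at $p$ by at least 1. Since $m^{k-2}/k\ge1/2$, this proves (2).

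*Tuning.* We show that rational offsets on the base features can produce any rational vector $\theta$.

First, the indicator vectors $\mathbf 1_f$ of the base features span $\mathbb Q^L$. Indeed, consider the map that sends a vector in $\mathbb Q^L$ to its $k$ sums by label. Differences of transversals span its kernel. It sends $\mathbf 1_f$ to $v_f$, and these vectors span $\mathbb Q^k$.

Now fix $i$, and write the $i$th unit vector as $\sum_f\lambda_f\mathbf 1_f$. If $k=2$, give $f$ the multiple of $(1,-1)$ that raises $w_{f,y_i}-w_{f,r_i}$ by $\lambda_f/u$ at $p=0$. Such a multiple exists because $f$ keeps at least one edge. If $k=3$, give $f$ offset $\lambda_f|f|/2$ on $y_i$ and $-\lambda_f|f|/2$ on $r_i$. For $l\ne i$ we have $\sum_{f\ni l}\lambda_f=0$, so these offsets give $\theta_i=1$ and $\theta_l=0$. Linearity gives every rational $\theta$.

*Choice of constants.* Take
$$\theta_1=0,\qquad \theta_i=-A\big(M_i(i-1)+\tfrac14\big)\quad(i\ge2).$$
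The required offsets are $A$ times fixed rational vectors. Let $A=A_0H$, where the constant $A_0\ge4(E+2)$ clears their denominators.

By (2) and $M_1(0)=0$, the numerator in (1) is at least $A/4-E\ge H+1$ when $i\ne p+1$. It is at most $-(H+1)$ when $i=p+1\ge2$. Let $T_0$ be a sufficiently large constant multiple of $H$. Then the remainder in (1) is at most $1/u$ in absolute value, which proves (b).

Weights and score differences are within $O(H/u)$ of their nominal values. Enlarging the constant in $T_0$ therefore gives (c) and the bounds in (a). In particular, no kept edge is dropped. An edge that is not kept receives weight $1/n_f<w_{min}$ in an update and is dropped at once. This gives the last claim of (a). □

### 3.3. Which Instance Is Updated Next?

Let $H=10+2J$ and $T=\max(T_0,H)$. Give each transition its own track, with its own features, in position $(T,0)$. The set $W$ consists of the steps of these tracks. We link the tracks by two kinds of *shared features*.

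**State features.** For each state $q$, take nine copies of a feature $Q_q$. It is active in step 1 of each track leaving $q$ and in step $L$ of each track entering $q$. If $k=3$, it is also active in step 2 of each track entering $q$. Initially it has count $T$ for each category, plus one for category 1 if $q\ne q_0$.

**Guard features.** For each transition $j$, take features $X_j$ and $Y_j$.

- Both are active in block $B_1$ of track $j$ and in block $B_2$ of every track.
- $X_j$ is active in block $B_3$ of each track whose transition raises $g_j$.
- $Y_j$ is active in block $B_3$ of each track whose transition lowers $g_j$.

Their initial counts are
$$X_j:\ (a_j+1,\ a_j,\ a_j),\qquad Y_j:\ (b_j,\ b_j+1,\ b_j), \tag{3}$$
where $a_j=T+\max(g_j,0)$ and $b_j=T+\max(-g_j,0)$. The third entries are omitted if $k=2$. The total of each shared feature is the sum of its counts.

A *round* of a track is a sequence of updates on its steps $1,\dots,L$. Between rounds, we say that the simulation is *resting* in the machine's current state.

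**Lemma 3.3.** *Starting from these counts, at most one instance of $W$ is violated at any time. Under every schedule, the updates are exactly the rounds of the transitions taken by the machine, in order.*

*Proof.* We use induction on the number of updates. Let $t$ be $T$ plus the number of completed rounds. Let $u_j\le t$ be $T$ plus the number of completed rounds of track $j$. If the updates so far are as claimed, the following two facts hold.

(i) For $Q_q$, the count of category 1 minus that of category 2 equals $[q\ne q_0]$, plus the departures from $q$ begun, minus the arrivals at $q$ completed. This difference is 0 when the simulation is resting in $q$, and 1 otherwise. Any two counts of $Q_q$ differ by at most 1. Its total is at most $4t$, and is at least $u_j$ if it is active in track $j$.

(ii) At rest, the guard features have the form (3), with $a_j,b_j\ge t$ and with $a_j-b_j$ equal to the current value of $g_j$. This holds because a completed block adds one to every category. At all times their counts are at least $t$ and differ by at most 2, since at most one block is partly done.

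All weights of shared features are thus at least $1/5$, and none is dropped. Each guard feature changes a score difference by at most $1/t$. On a step of track $j$, the shared features together change a score difference by at most $(9+2J)/u_j<H/u_j\le1$.

By Lemma 3.2(c), a step is therefore violated exactly when its gap, now including the shared features, is at most zero. By Lemma 3.2(b), a track in mid-round has exactly one violated step, namely the next one. In any other track, only step 1 can be violated.

Consider step 1 of a track $j$ in position $(u_j,0)$, and let $q$ be the source of $j$. Without shared features its gap is exactly zero. Its shared features are $X_j$, $Y_j$ and the copies of $Q_q$. If the simulation is not resting in $q$, its gap is at least
$$\frac9{4t}-\frac2t>0 .$$
If the simulation is resting in $q$, its gap is exactly
$$\frac1{ka_j+1}-\frac1{kb_j+1}.$$
This is at most zero if and only if $g_j=a_j-b_j\ge0$.

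So the only violated instance is the next step of the simulation, and there is none once the machine has halted. Every schedule eventually presents that step, which completes the induction. □

### 3.4. Starting from the Empty Index

It remains to make FF install the initial counts of Section 3.3.

*Proof of Theorem 2.2.* We first find, for each track feature and shared feature, a sequence of labels that produces its required counts.

If all its edges are kept, cycle through the categories, skipping those that have reached their quotas. An unfinished category with count $h\ge1$ has weight at least $h/(3h+2)\ge1/5$. A finished category has at least its final weight, which is at least $1/5$. Hence no edge is dropped.

If only one edge is kept, send all labels of that category first. The total then exceeds $1/w_{min}$, so each later label raises the total and is dropped, as required.

Concatenate these sequences into a list of *requests*, each consisting of a feature and a label. Create instances $z_1,\dots,z_N$ whose labels cycle through $1,\dots,k$. Assign the requests, in order, to instances with the matching labels, skipping instances as needed. Instance $z_h$ contains:

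- its requested feature, or a fresh feature if it has no request;
- its label feature, if $\delta_m=0$;
- two copies each of new *link* features $\lambda_{h-1}$ and $\lambda_h$;
- $\lceil\delta_m\rceil+6$ *private* features that occur nowhere else.

Let $Z=(z_1,\dots,z_N)$, and take a schedule as in the theorem. We show by induction that each $z_h$ is updated at its first occurrence and never again.

For $z_1$, all scores are initially zero. For $h>1$, the copies of $\lambda_{h-1}$ give score 2 to the label of $z_{h-1}$, while the true label scores at most 2. So $z_h$ is violated at its first occurrence. After that update, its true score is always at least $\lceil\delta_m\rceil+6$ and every other score is at most 5. It is never violated again.

After these $N$ updates, the required counts are in place and every label feature has been seen. Lemma 3.3 then gives exactly $L\tau$ further updates. The set $W$ and the instance lengths do not depend on the initial counter values.

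For separability, take the index after the first $N$ updates, and add one observation of category 1 to each copy of $Q_{q_0}$. The estimates in Lemma 3.3 show that no member of $W$ is then violated. No member of $Z$ is violated either. □

## 4. Consequences

Throughout this section the setting is non-exceptional.

### 4.1. Random Order

The experiments of [MC07] shuffle the data before training. Shuffling does not make the problem decidable.

**Corollary 4.1.** *Given a counter machine, its input, and a rational $\varepsilon>0$, one can compute a sample with repetitions that satisfies part 1 of Theorem 2.2 and has the following property. FF converges with probability at least $1-\varepsilon$ if the machine halts, and with probability at most $\varepsilon$ otherwise. This holds for a single uniform shuffle followed by cyclic passes, for a new shuffle in each pass, and for independent uniform draws.*

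*Proof.* For an integer $R\ge2$, include $z_h$ with multiplicity $R^{N+1-h}$, and include each member of $W$ once. Among $z_h,\dots,z_N$ and the members of $W$, the first to occur is $z_h$, except with probability at most $(2+|W|)/R$. Take $R\ge N(2+|W|)/\varepsilon$. By a union bound, the hypothesis of Theorem 2.2 holds with probability at least $1-\varepsilon$. Under independent draws, every instance recurs infinitely often almost surely. □

### 4.2. Bounds on the Number of Updates

**Corollary 4.2.** *No computable function of the sample size bounds the number of updates, even on those samples of Theorem 2.1(b) on which FF converges under the cyclic schedule.*

*Proof.* Given such a bound, run FF until it exceeds the bound or completes a pass without an update. This would decide convergence. □

For comparison, let $\delta_m=0$ and run the multiclass perceptron on the same samples. On a violated instance, it adds $x$ to the weights of the true category and subtracts $x$ from those of a highest scoring other category.

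Let $U$ be the index that connects each label feature to its category with weight 1. Each perceptron update raises the inner product with $U$ by 1, and raises the squared norm of the weights by at most $2\ell$. Since $\|U\|^2\le3$, the usual argument [Nov62] gives at most $6\ell$ updates, whatever the input to the machine.

### 4.3. A Single Pass

Madani and Connor remark that their method seems hard to parallelize. The simulation makes this precise.

**Corollary 4.3.** *Deciding whether FF updates on the last instance of its first pass is P-complete under logarithmic-space reductions.*

*Proof.* One pass can be computed exactly in polynomial time. For hardness, we use the P-complete problem of evaluating a topologically ordered Boolean circuit [Lad75].

Give each input and each gate a counter. A loop-free machine of linear size evaluates the gates in order, testing the input counters of each gate and incrementing its counter if its value is true. Add a final transition whose guard requires the output counter to be positive.

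List $Z$, followed by the tracks in topological order, each with its steps in order. The whole run then takes place in the first pass. The last instance is updated exactly when the circuit's output is true.

The quantities $A$, $T$ and the offsets are fixed multiples of $H=10+2J$. The list therefore has polynomial length and can be written using a constant number of loop counters. □

## 5. Related Work and Discussion

FF is developed in [MC07, MCG09], and other updates that limit the features' connections are studied in [MH08]. The NP-hardness theorem of [MC07] concerns finding the most accurate index of bounded out-degree. Our results concern the learning algorithm, and they apply even when a perfect index of out-degree one is evident.

Label features make every category a noise-free disjunction of one feature. The convergence argument for disjunctions in [MC07, Section 3.3.4] therefore needs an assumption on the irrelevant features. The true connections are indeed never weakened, but other features can offset them forever.

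The closest result we know is due to Chatziafratis, Roughgarden and Wang [CRW19]. They show that online gradient descent, on a suitably ordered training sequence, can encode polynomial-space computations even for simple linear models. We share their idea of programming a fixed learner through its data. Our simulation has no space bound, tolerates random order, and makes convergence itself undecidable on separable data.

Andrade, Frongillo and Piliouras [AFP22] prove that continuous-time replicator dynamics in matrix games is Turing complete. For the corresponding discrete algorithm they obtain time-bounded simulations. Sehra, Flores and Montañez [SFM21] prove that underfitting is undecidable when the learning algorithm is part of the input. Here the algorithm is fixed. Reductions from counter machines are also an established tool for stability questions, for instance in queueing [Gam02].

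In the exceptional setting, FF is a close relative of the second-order perceptron [CCG05] with a diagonal matrix. Orabona, Crammer and Cesa-Bianchi [OCC15] analyze such diagonal algorithms. Appendix A adapts the standard potential argument for this family, and we include it to complete the classification.

Mistake-driven training of Naive Bayes has been studied in [Lit95] and is used in spam filtering [Yer04]. Appendix B shows that our construction extends to it.

Our samples are worst-case constructions, and they do not conflict with the good empirical behavior of FF. They require exact arithmetic and unbounded counts, since the guard test resolves differences of order $1/t^2$. The random-order samples also contain a great many repetitions.

## 6. Conclusions

For Boolean features and the thresholds considered here, convergence of FF is decidable in exactly one setting. A third category, a positive margin threshold, or edge dropping each allows a separable group of instances to be held at the update threshold. The counts can then carry out an arbitrary computation.

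Any decidable sufficient condition for convergence in these settings must therefore miss some convergent samples. It remains to find conditions that cover natural data, and to determine whether undecidability persists for shuffled samples without repetitions.

## A. The Exceptional Setting

*Proof of Theorem 2.1(a).* If FF converges, its final index separates the sample, because every instance recurs in the schedule.

For the converse, write the labels as $\pm1$. Let $d_f=n_{f,+1}-n_{f,-1}$ and $p_f=d_f/n_f$, with $p_f=0$ for unseen features. An update on $(x,y)$ requires $y\sum_{f\in x}p_f\le0$.

Let $\Phi=\sum_f d_f^2/n_f$, summed over seen features. In an update, the term of an active feature changes by
$$2yp_f-p_f^2+\frac{(y-p_f)^2}{n_f+1}\;\le\;2yp_f+\frac4{n_f+1},$$
where all values are taken before the update. If $F$ is the set of features, then after $n\ge1$ updates $\Phi\le4|F|(1+\ln n)$.

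Suppose that the sample is separable. Choose $\omega$ with $y\sum_{f\in x}\omega_f\ge1$ on every instance, and let $B=\max_x\sum_{f\in x}\omega_f^2$. By Cauchy–Schwarz,
$$n\le\sum_f\omega_fd_f\le\Big(\sum_f\omega_f^2n_f\Big)^{1/2}\Phi^{1/2}\le\sqrt{nB\Phi}.$$
Hence $n\le4B|F|(1+\ln n)$, which bounds $n$. Linear programming decides whether $\omega$ exists. □

## B. Extension to Multiclass Naive Bayes

Let $F$ be a vocabulary, given with the sample, which may include unused features. Let $U_c$ be the number of updates with label $c$, and let $D_c=\sum_fn_{f,c}$. Multinomial Naive Bayes with add-one smoothing uses the scores
$$s_c=\sum_{f\in x}\ln(n_{f,c}+1)+\beta_c,\qquad \beta_c=\ln(U_c+1)-|x|\ln(D_c+|F|).$$
Training starts from zero counts and counts an instance whenever its margin is at most zero.

**Theorem B.1.** *With three categories, it is undecidable whether this algorithm converges on a separable sample under the cyclic schedule.*

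*Proof.* We adapt Section 3, using its twelve steps. Let the machine have $J$ transitions, and put $H=11+4J$.

*Tracks.* For now we ignore the terms $\beta_c$. Replace the family of Lemma 3.1 by three features $G_c$, where $G_c$ contains the steps whose label or rival is $c$. In a round, $G_c$ gains 4 for category $c$ and 2 for each other category.

Step $i$ contains $G_{y_i}$ and $G_{r_i}$. Their joint contribution to its gap is exactly zero at $p=0$, and at most $2/u$ in absolute value otherwise. The remaining category trails by an amount that tends to $\ln2$.

Add $A$ copies of each transversal, where $A$ is a multiple of 4 and $3A/4\ge H+14$. For $i\ge2$, let $\theta_i=-3A(M_i(i-1)+1/4)$. This is a positive integer, since $M_i(i-1)$ is a negative multiple of $4/3$.

For each $i\ge2$, add one more transversal. It consists of step $i$ and two steps whose (label, rival) pairs are $(a,b)$ and $(b,a)$, where $a,b$ are the categories other than $y_i$. Give it an extra count of $\theta_i$ for $y_i$. This extra count does not enter the gaps of its other two steps. Expanding the logarithms gives
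$$\Delta_i=\frac{\theta_i+3A\,M_i(p)+e_i(p)}u+O(u^{-2}),\qquad |e_i(p)|\le13,$$
and $\Delta_1=0$ exactly at $p=0$.

For large $T_0$, inequality (2) now gives Lemma 3.2(b). We also get Lemma 3.2(c) with $1/2$ in place of 2, and the smoothed counts of each feature are within a factor 3 of one another. Take $T>\max(T_0,2H)$.

*Slowing the machine.* Replace each transition by a path of $P$ transitions through fresh states. The first transition on the path retains the guard and the counter change. The others have guard 0, change no counter, and have no guard features of their own.

Link the tracks as in Section 3.3. There are still $2J$ guard features, so the lengths of the instances in $W$ have a bound $\ell$ that does not depend on $P$. Choose $P=4+4\ell^2$.

A state is now entered at most once in any $P$ consecutive rounds. Put $\bar u=T+3+(t-T)/P$. Then every $u_j$, and the category 2 count of every state feature, is at most $\bar u-2$. Also $\bar u\le3t/2$.

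*The terms $\beta_c$.* The list $Z$ will have length $N\ge3P(T+3)$. It will leave the three $U_c$ equal, and the three $D_c$ equal. A round adds the same amount to each $U_c$ and the same amount to each $D_c$. So the terms $\beta_c$ cancel exactly at rest.

In mid-round, the $U_c$ differ by at most 4 and the $D_c$ by at most $4\ell$. All of them are at least $N/3+(t-T)\ge P\bar u$. On instances of $W$, therefore,
$$|\beta_c-\beta_{c'}|\le\frac{4+4\ell^2}{P\bar u}=\frac1{\bar u}.$$

*Simulation.* Facts (i) and (ii) in the proof of Lemma 3.3 concern only counts, and they remain true. A guard feature now changes a score difference by at most $2/t$. A state feature active in track $j$ changes it by at most $1/u_j$. Including the terms $\beta_c$, the total change on a step of track $j$ is at most $(10+4J)/u_j<H/u_j<1/2$.

As before, this settles every step except step 1 of a track in position $(u_j,0)$. If the simulation is not resting in that track's source, the gap of this step is at least
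$$\frac9{\bar u}-\frac4t-\frac1{\bar u}>0 .$$
If it is resting there, the gap is zero for a transition without guard features. For any other transition the gap equals
$$\ln\frac{a_j+2}{a_j+1}-\ln\frac{b_j+2}{b_j+1},$$
which is at most zero exactly when $g_j\ge0$. The conclusion of Lemma 3.3 follows.

*Starting from zero.* Build $Z$ as in Section 3.4, without label features. Add instances without requests until $N$ is a multiple of 3 and is at least $3P(T+3)$. Use $K$ copies of each link and $K$ private features, where $K\ln2>2\ln(N+1)+1$. All members of $Z$ have length $3K+1$, so one update on each equalizes the $U_c$ and the $D_c$.

At all times, the $D_c$ differ by at most $\max(3K+1,4\ell)$. Enlarge $F$ so that, on members of $Z$, the term $|x|\ln(D_c+|F|)$ changes any score difference by at most 1. The requested feature and the term $\ln(U_c+1)$ each change it by at most $\ln(N+1)$. During the first $N$ updates this holds because counts are at most $N$. Afterwards it holds because the relevant ratios are at most 5.

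At its first occurrence, $z_1$ has margin zero. For $h>1$, the earlier link gives a wrong category a lead of $K\ln2$, so $z_h$ is updated too. From then on, its private features give the true category a lead of $K\ln2$. Its links never reduce that lead, since each has count 1 for the true category and at most 1 for any other. Thus every $z_h$ is updated exactly once.

The algorithm therefore converges if and only if the machine halts. For separability, take the counts after $Z$ and add one to the category 1 count of each copy of $Q_{q_0}$. The same estimates show that the weights $\ln(n_{f,c}+1)$ separate the sample. □
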